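# Uniformly Optimal Classification of Continuous Sequences with Distribution Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite alphabet, Gutman's classifier matches every other test under every tuple of distributions, up to a polynomial factor in the error constraint. We prove a finite-sample counterpart for continuous sequences whose testing distribution may deviate from the training distribution by $\delta$ in maximum mean discrepancy (MMD). For every bounded kernel, one distribution-free test with misclassification probability $e^{-L}$ matches every test with misclassification probability $e^{-L-O(\sqrt n/\delta)}$, even one tuned to the true distributions. This holds for all distributions and sample sizes $n$, and for fixed-length, sequential and two-phase designs. For the Gaussian kernel the order $\sqrt n/\delta$ is unimprovable, so uniformly optimal classification is possible exactly when $\delta\sqrt n\to\infty$. We also determine the optimal error exponent, dispersion and first-order expected stopping time, without smoothness assumptions. Finally, with a larger sublinear correction, we extend uniform optimality to arbitrary composite hypotheses on any number of sequences.

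## I. Introduction

In statistical classification, a testing sequence is compared with $M$ training sequences drawn from unknown distributions. For finite alphabets, the theory rests on a property discovered by Hoeffding [2] for goodness of fit and by Gutman [3] for classification. If one error probability is constrained for all distributions, then a single likelihood ratio test minimizes the other for all distributions simultaneously. The only loss is a factor in the constraint, given by the number of types. Later work treats second-order asymptotics [4], sequential tests [5], [6], two-phase tests [7], [8], and mismatch between training and testing distributions [9].

For continuous sequences there is no finite set of types, and the available optimality results are asymptotic. Tusnády [10] used refining partitions, and Zeitouni and Gutman [11] compared tests after smoothing their decision regions. Kitamura [12] treated moment restrictions. Closest to our approach, Yang and Chen [13] showed that uncertainty can restore Hoeffding's test. For a Lévy ball around one known distribution, they proved that the likelihood ratio test has the best exponent among tests with a fixed open rejection region. Kernel tests attain the optimal exponent at a constant significance level, both without uncertainty [14] and in the worst case over MMD balls [15]. Recent studies address second-order two-sample testing on finite alphabets [16], log-optimal betting with an exponent theorem for finite alphabets [17], and asymptotically instance-optimal robust testing [18].

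Building on Li *et al.* [19], Zhu and Zhou [1] studied classification of continuous sequences with distribution uncertainty. They obtained achievable exponents for fixed-length, sequential and two-phase MMD tests. They left the converse open and suggested the generalized Neyman–Pearson criterion for it. We solve the problem under that criterion with MMD uncertainty. To our knowledge, no earlier result for continuous sequences gives a classifier that is optimal at finite sample sizes, against all competing tests, and uniformly over all distributions.

### A. Main contributions

We first show that $\exp\{\Theta(\sqrt n/\delta)\}$ plays the role of the number of types. Theorem 1 proves that this factor suffices for every bounded kernel, in every dimension and for every test design. Theorem 2 proves that it is necessary for the Gaussian kernel and similar kernels. Theorem 3 gives the exact asymptotic limits for each tuple of distributions.

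We then consider arbitrary composite hypotheses, which need not be convex, closed or compact. Theorem 4 shows that threshold rules on the same kind of statistic match every test. This is a continuous counterpart of the principle that optimal tests depend only on types.

### B. Organization of the Rest of the Paper

Section II formulates the problem. Sections III and IV treat classification and the general case, and Section V concludes. The proofs, with credits for the techniques they use, are in the Appendix.

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $D(\cdot\|\cdot)$ is relative entropy. We write $\mu f=\int f\,d\mu$, and $|\mu|$ for the total mass of $\mu$. The point mass at $x$ is $\mathsf e_x$, and $\mathsf N$ is the standard normal distribution function. The alphabet $\mathcal X$ is any Polish space, for example $\mathbb R^d$.

## II. Problem Formulation

### A. Classification

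Fix $M\ge2$, $\delta\in(0,1]$ and a rational $\alpha>0$. Let
$$\mathcal S_\delta(P):=\{Q:\mathrm{MMD}(P,Q)\le\delta\}.$$
Time runs over the positive integers $n$ for which $\alpha n$ is an integer. By time $n$ one has observed independent i.i.d. sequences: a testing sequence $X^n$ from $Q$, and a training sequence $Y_i^{\alpha n}$ from $P_i$ for each $i\in[M]$. All distributions are unknown and arbitrary. Hypothesis $\mathrm H_i$ states that $Q\in\mathcal S_\delta(P_i)$. The null hypothesis $\mathrm H_{\rm r}$ states that no $\mathrm H_i$ holds.

A *design* is the set $\mathcal T$ of times at which the data may be inspected. It is $\{n\}$ for a fixed-length test, $\{n,Kn\}$ for a two-phase test, and the set of all times for a sequential test. A possibly randomized test $\Phi$ reports a list $\mathcal L_n(\Phi)\subseteq[M]$ of surviving hypotheses at each $n\in\mathcal T$. The list can only shrink with time.

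Lists cover all the usual decisions. A singleton $\{i\}$ declares $\mathrm H_i$, the empty list declares $\mathrm H_{\rm r}$, and a longer list means that the test is undecided. A test given by a stopping time and a decision rule reports $[M]$ until it stops.

For $L\ge0$, we call $\Phi$ **$L$-reliable** if, for every $i$ and every tuple of distributions satisfying $\mathrm H_i$,
$$\mathbb P\{i\notin\mathcal L_n(\Phi)\text{ for some }n\in\mathcal T\}\le e^{-L}.$$
This is the generalized Neyman–Pearson constraint of [3]. Subject to it, one wants false hypotheses to survive with small probability.

### B. General Case

Now there are $J$ independent i.i.d. sequences, with positive lengths $n_1,\dots,n_J$ and total length $m$. For a nominal tuple $\mathbf P=(P_1,\dots,P_J)$, let
$$\mathcal C_{\mathbf P}:=\mathcal S_\delta(P_1)\times\dots\times\mathcal S_\delta(P_J).$$
Thus every sequence is subject to uncertainty.

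A hypothesis is any nonempty set $\mathcal A$ of nominal tuples. A test is a measurable function $\psi:\mathcal X^m\to[0,1]$, giving the probability of rejecting $\mathcal A$. For any function $L:\mathcal A\to[0,\infty)$, the test is $L$-reliable if
$$\mathbb E_{\mathbf Q}\psi\le e^{-L(\mathbf P)}\qquad\text{for all }\mathbf P\in\mathcal A,\ \mathbf Q\in\mathcal C_{\mathbf P}.$$

### C. MMD Metric

Let $k$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$, normalized so that $k(x,x)\le1$. With $\kappa(x):=k(x,\cdot)$, the MMD [20] is
$$\mathrm{MMD}(P,Q)=\|P\kappa-Q\kappa\|.$$
It is at most $2$.

## III. Main Results for Classification

### A. Test Design and Asymptotic Intuition

Define
$$G(P,Q):=\inf_{\mathrm{MMD}(P',Q')\le\delta}\big\{\alpha D(P\|P')+D(Q\|Q')\big\},\qquad \Gamma_n:=\frac{\sqrt{(1+\alpha)n}}{\delta}.$$
By Pinsker's inequality, $G(P,Q)>0$ exactly when $\mathrm{MMD}(P,Q)>\delta$. Lemma 1 gives the dual form
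$$G(P,Q)=\max\{\alpha P\log u+Q\log v\}.\tag{1}$$
The maximum is over everywhere nonnegative functions $u=(a-f)/\alpha$ and $v=b+f$, where $a,b\in\mathbb R$, $f\in\mathcal H$ and $a+b+\delta\|f\|=1+\alpha$.

Let $\hat P_{i,n}$ and $\hat Q_n$ be the empirical distributions at time $n$. The test $\Phi^*$ removes $i$ at the first $n\in\mathcal T$ for which
$$nG(\hat P_{i,n},\hat Q_n)>L+18\Gamma_n.\tag{2}$$
The threshold requires no knowledge of the distributions or of their separation.

The scale $\Gamma_n$ comes from two competing costs. Truncating likelihood ratios at height $t$ costs about $n/t$ in log-likelihood. The remaining sampling error has squared Hilbert norm about $t/n$. Because the uncertainty set is a Hilbert ball, the first-order effect of this error averages out, and its second-order effect costs about $t/\delta^2$. The two costs balance at $t=\delta\sqrt n$.

### B. Theoretical Results and Discussions

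**Theorem 1.** *For every design $\mathcal T$ and every $L\ge0$, the test $\Phi^*$ is $L$-reliable. Let $n\in\mathcal T$, and let $\Psi$ be any $(L+42\Gamma_n)$-reliable test. Then, under every tuple $(P_1,\dots,P_M,Q)$ and for every $i\in[M]$,*
$$\mathbb P\{i\in\mathcal L_n(\Phi^*)\}\le(1+e^{-\Gamma_n})\,\mathbb P\{i\in\mathcal L_n(\Psi)\}.\tag{3}$$

The competitor $\Psi$ may be chosen with knowledge of the true tuple. Since (3) is multiplicative, it remains informative however small the probabilities are.

Summing (3) over $i$ shows that under $\mathrm H_{\rm r}$, the probability of a nonempty list is at most $2M$ times that of $\Psi$. For the stopping time $\tau^*:=\inf\{n\in\mathcal T:|\mathcal L_n(\Phi^*)|\le1\}$, summing over the indices other than $i$ gives
$$\mathbb P\{\tau^*>n\}\le(M-1)(1+e^{-\Gamma_n})\,\mathbb P\{\mathcal L_n(\Psi)\not\subseteq\{i\}\}.$$
So the theorem also controls the distribution of the stopping time.

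The next result shows that no test can reduce the order of the correction.

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$, $\alpha=1$ and $k(x,y)=k_0(x-y)$, where $k_0$ is continuous, nonnegative, vanishes at infinity and has $k_0(0)=1$. For every $\epsilon_0>0$ there is $n_0$ such that, for all $n\ge n_0$ and $0<\delta\le1/10$, some $L>0$ has the following property.*

*For every $L$-reliable test $\Phi$ with design $\{n\}$, there are a tuple of distributions with densities and a test $\Psi$ such that $\Psi$ is*
$$\Big(L+\tfrac1{5000}\min\{n,\sqrt n/\delta\}\Big)\text{-reliable}$$
*and, under that tuple,*
$$\mathbb P\{1\in\mathcal L_n(\Psi)\}\le\epsilon_0,\qquad \mathbb P\{1\in\mathcal L_n(\Phi)\}\ge1-\epsilon_0.$$

This covers the Gaussian kernel used in [1], as well as the Laplace and Matérn kernels. For these kernels and $\alpha=1$, the two theorems locate a phase transition. Uniform optimality with an $o(n)$ correction to $L$ is possible if and only if $\delta\sqrt n\to\infty$. Thus a minimum amount of uncertainty is needed for a uniformly optimal classifier to exist.

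We next give the limits for a fixed $\delta$ and a fixed tuple. Put $G_i:=G(P_i,Q)$ and
$$F_i(\lambda):=\inf\{\alpha D(T_1\|P_i)+D(T_2\|Q):G(T_1,T_2)\le\lambda\},$$
$$V_i:=\alpha\operatorname{Var}_{P_i}(\log u)+\operatorname{Var}_Q(\log v),$$
where $(u,v)$ attains (1) for $(P_i,Q)$. By strict concavity, $u$ and $v$ are almost surely unique. The variance $V_i$ is always finite.

**Theorem 3.** *Fix any tuple of distributions and any $i$ with $G_i>0$.*

1. *Let $L=n\lambda$ with $\lambda>0$, and let $n\in\mathcal T$. Then*
$$\liminf_{n\to\infty}-\tfrac1n\log\mathbb P\{i\in\mathcal L_n(\Phi^*)\}\ge F_i(\lambda+).$$
*For any sequence of $n\lambda$-reliable tests, the corresponding limit superior is at most $F_i(\lambda-)$.*

2. *There is a distribution-free $L$-reliable test $\Phi^{**}$, whose lists are contained in those of $\Phi^*$, with the following property. If $V_i>0$, $n\in\mathcal T$ and $L=nG_i+b\sqrt{nV_i}+o(\sqrt n)$, then*
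$$\mathbb P\{i\in\mathcal L_n(\Phi^{**})\}\to\mathsf N(b).$$
*For any sequence of $L$-reliable tests, the corresponding limit inferior is at least $\mathsf N(b)$.*

3. *In the sequential design, as $L\to\infty$, the expected time at which $\Phi^*$ removes $i$ is $(1+o(1))L/G_i$. For any $L$-reliable test it is at least $(1-o(1))L/G_i$.*

The function $F_i$ is convex and nonincreasing, so the bounds in part 1 agree except at possibly one $\lambda$. Away from such values, part 1 gives the optimal performance of two of the designs in [1] under our criterion:

- For a fixed-length test under $\mathrm H_{\rm r}$, the best exponent for failing to declare $\mathrm H_{\rm r}$ is $\min_jF_j(\lambda)$.
- For a two-phase test under $\mathrm H_i$, the best exponent for the survival of a wrong index is $K\min_{j\ne i}F_j(\lambda/K)$. If $\lambda<\min_{j\ne i}G_j$, the second phase is needed with exponentially small probability, by the proof of part 3.

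Part 2 is an analogue, for continuous sequences with uncertainty, of the second-order result in [4].

## IV. Main Results for the General Case

### A. Test Design and Asymptotic Intuition

Let $\hat Q_j$ be the empirical distribution of sequence $j$, and define
$$S_{\mathbf P}:=\inf_{\mathbf Q\in\mathcal C_{\mathbf P}}\sum_jn_jD(\hat Q_j\|Q_j),\qquad\gamma:=\frac{J\sqrt m}{\delta}.$$
The test $\phi^*$ rejects $\mathcal A$ exactly when
$$S_{\mathbf P}\ge L(\mathbf P)+8\gamma\quad\text{for every }\mathbf P\in\mathcal A.$$

The set $\mathcal A$ may have no finite cover. However, whenever some nominal tuple explains the data, a small subsample identifies another that explains them almost as well. We can therefore count subsamples in place of types.

### B. Theoretical Results and Discussions

**Theorem 4.** *Let $m^{-1/2}\le\delta\le1$ and*
$$\Delta:=40J\,(m/\delta)^{2/3}\log^{1/3}(4m^2/\delta).$$
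*For every hypothesis $\mathcal A$ and every $L:\mathcal A\to[0,\infty)$, the test $\phi^*$ is $L$-reliable. For every $(L+\Delta)$-reliable test $\psi$ and every tuple $\mathbf R$ of distributions,*
$$\mathbb E_{\mathbf R}[1-\phi^*]\le(1+e^{-\gamma})\,\mathbb E_{\mathbf R}[1-\psi].$$

For fixed $J$, we have $\Delta=o(m)$ whenever $\delta\gg\sqrt{(\log m)/m}$. The correction does not depend on $\mathcal A$, on the dimension or on the distributions.

For example, $\mathcal A$ may encode separation between the training distributions. It may also state that the nominal testing distribution is far from all of them, in which case reliability bounds the false alarm probability. These are the constraints of [1], with the training sequences also subject to uncertainty. Outlier testing, sequence matching and goodness of fit to any model are covered in the same way.

The theorem also applies beyond Neyman–Pearson criteria. Given any nonzero test $\psi$, set
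$$L(\mathbf P)=-\log\sup_{\mathbf Q\in\mathcal C_{\mathbf P}}\mathbb E_{\mathbf Q}\psi-\Delta,$$
and let $\mathcal A$ be the set where this is nonnegative. If that set is empty, take $\phi^*=1$. On every $\mathcal C_{\mathbf P}$, the worst-case rejection probability of $\phi^*$ is then at most $e^\Delta$ times that of $\psi$. Under every tuple, its acceptance probability is at most $1+e^{-\gamma}$ times that of $\psi$.

## V. Conclusion

Under MMD uncertainty, Gutman's optimality theorem holds for continuous sequences at every sample size. The cost of not knowing the distributions is of order $\sqrt n/\delta$ in the logarithm of the error constraint, and this order is sharp. Uniform optimality also holds for arbitrary composite hypotheses.

Two questions remain. We do not know whether the correction in Theorem 4 can be reduced to the order in Theorem 1. Also, (1) is a convex program with a constraint at every point of $\mathcal X$, and we make no claim about its computational cost in high dimension.

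## Appendix

### A. A Common Framework and Duality

Write the observations of $J$ sequences as $Z=(Z_1,\dots,Z_m)$, where $Z_i$ belongs to sequence $j(i)$, and keep $\gamma=J\sqrt m/\delta$. We consider convex hypotheses
$$\mathcal C=\Big\{\mathbf Q:\max_{l\in[J]}\|z_l(\mathbf Q)\|\le\delta\Big\},\qquad z(\mathbf Q):=\sum_jQ_j\xi_j\in\mathcal H^J.$$
Here the maps $\xi_j:\mathcal X\to\mathcal H^J$ satisfy $\|\xi_j(x)\|\le2$, and $z(\mathbf Q^\circ)=0$ for some tuple $\mathbf Q^\circ$. We need two instances:

- For Section III, take $J=2$, $(n_1,n_2)=(\alpha n,n)$, $\xi_1=(-\kappa,0)$ and $\xi_2=(\kappa,0)$. Then $\gamma=2\Gamma_n$.
- For $\mathcal C_{\mathbf P}$, let $\xi_j$ equal $\kappa-P_j\kappa$ in coordinate $j$ and zero elsewhere.

A test has *level* $\beta$ if $\mathbb E_{\mathbf Q}\psi\le\beta$ for all $\mathbf Q\in\mathcal C$. Define
$$\mathcal G(\mathbf T):=\inf_{\mathbf Q\in\mathcal C}\sum_jn_jD(T_j\|Q_j),$$
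and let $S$ be its value at the empirical distributions.

For $\theta=(a,f)\in\mathbb R^J\times\mathcal H^J$, put
$$h_j:=a_j+\langle f,\xi_j\rangle,\qquad\|f\|_1:=\sum_l\|f_l\|,\qquad c(\theta):=\sum_ja_j+\delta\|f\|_1.$$
Let $\mathcal D$ be the convex cone on which all $h_j$ are everywhere nonnegative. For $\theta\in\mathcal D$, define
$$\Lambda_\theta:=\sum_i\log\frac{h_{j(i)}(Z_i)}{n_{j(i)}}+m-c(\theta).$$
On $\mathcal D$ we have $0\le Q_j^\circ h_j\le\sum_lQ_l^\circ h_l=\sum_la_l$. Hence
$$\delta\|f\|_1\le c(\theta),\qquad|a_j|\le2c(\theta)/\delta,\qquad h_j\le4c(\theta)/\delta.\tag{4}$$
The sublevel sets of $c$ in $\mathcal D$ are therefore weakly sequentially compact. Along a weakly convergent sequence, the $h_j$ converge pointwise and boundedly, and $c$ is lower semicontinuous. The suprema over $\theta$ below are measurable by separability.

Call $\theta\in\mathcal D$ *stationary for* $\mathbf T$ if each $h_j$ is positive $T_j$-almost surely and
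$$\sum_jn_jT_j(h'_j/h_j)\le c(\theta')\qquad\text{for all }\theta'\in\mathcal D.\tag{5}$$

Dual formulas of the following kind are familiar from empirical likelihood [12], [21] and reverse information projection [22]. We prove the version we need.

**Lemma 1.**

(a) *$\mathcal G(\mathbf T)=\max_{\theta\in\mathcal D}\mathbb E_{\mathbf T}\Lambda_\theta$. Every maximizer is stationary and has $c(\theta)=m$. In particular, $S=\max_\theta\Lambda_\theta$.*

(b) *If $\theta$ is stationary for $\mathbf T$, then $T_j(n_j/h_j)\le1$ for all $j$, and every test of level $\beta$ satisfies*
$$\mathbb E_{\mathbf T}[\psi e^{-\Lambda_\theta}]\le\beta e^{c(\theta)-m}.$$

*Proof.* We begin with (b). Let $\mu_j:=(n_j/h_j)T_j$. In (5), take $f'=0$ and let $a'$ be a unit vector. This gives $|\mu_j|\le1$.

Consider the convex set $\mathcal K:=\{z(\mathbf Q):Q_j\ge\mu_j\text{ for all }j\}$. Given $f'$, choose $a_j':=-\inf_x\langle f',\xi_j(x)\rangle$, so that $\theta'\in\mathcal D$. By (5),
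$$\inf_{z\in\mathcal K}\langle f',z\rangle=\sum_j\mu_jh'_j-\sum_ja'_j\le\delta\|f'\|_1.$$
By the separation theorem, $\mathcal K$ meets $\{z:\max_l\|z_l\|<\delta/(1-\varepsilon)\}$ for every $\varepsilon\in(0,1)$. Mixing the resulting tuple with $\mathbf Q^\circ$, with weight $\varepsilon$ on the latter, gives
$$\mathbf Q\in\mathcal C\quad\text{with}\quad Q_j\ge(1-\varepsilon)\mu_j\text{ for all }j.\tag{6}$$
Consequently $\beta\ge(1-\varepsilon)^me^{m-c(\theta)}\mathbb E_{\mathbf T}[\psi e^{-\Lambda_\theta}]$. Letting $\varepsilon\to0$ proves (b).

For (a), the inequality $\log x\le x-1$ gives
$$n_jT_j\log(h_j/n_j)\le n_jD(T_j\|Q_j)+Q_jh_j-n_j.$$
For $\mathbf Q\in\mathcal C$ we have $\sum_jQ_jh_j\le c(\theta)$. Hence $\mathbb E_{\mathbf T}\Lambda_\theta\le\mathcal G(\mathbf T)$.

The best positive multiple of any nonzero $\theta$ has $c=m$. Compactness and Fatou's lemma then give a maximizer. Its value is nonnegative, since $h_j\equiv n_j$ is feasible. Perturbing it to $\theta+\varepsilon\theta'$ gives (5), by subadditivity of $c$ and monotone convergence. Finally, (6) yields $\mathcal G(\mathbf T)\le\mathbb E_{\mathbf T}\Lambda_\theta-m\log(1-\varepsilon)$. ∎

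### B. A Replacement for Counting Types

Put $\omega:=2m/\delta^2$ and $\zeta:=J\log(90m^2/\delta)$. For $B>0$, define the nondecreasing function
$$\ell_B(h):=\min_{0<w\le B}\{wh-1-\log w-\omega w^2\},\qquad h\ge0,$$
and the statistic
$$S^{(B)}:=\sup_{\theta\in\mathcal D:\,c(\theta)=m}\ \sum_i\big[\ell_B(h_{j(i)}(Z_i))-\log n_{j(i)}\big].$$

**Lemma 2.** *For every $\mathbf Q\in\mathcal C$,*
$$\log\mathbb E_{\mathbf Q}e^{S}\le8\gamma,\qquad\log\mathbb E_{\mathbf Q}e^{S^{(B)}}\le J/B+\zeta.$$

The proof uses the variational formula and the chain rule for relative entropy, as in [23]. Related gains from curvature, and square-root regret for logarithmic loss on Hilbert balls, appear in online learning [24], [25].

*Proof.* Fix $a\in\mathbb R^J$ and $\rho\in[0,m]^J$. Let $\mathcal F$ be the set of $f$ with $(a,f)\in\mathcal D$ and $\delta\|f_l\|\le\rho_l$ for all $l$, and suppose it is nonempty. Define the bounded random variable
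$$U_{a,\rho}:=\sup_{f\in\mathcal F}\sum_i\big[\ell_B(h_{j(i)}(Z_i))-\log n_{j(i)}\big]+m-\sum_ja_j-\sum_l\rho_l.$$
We first prove that
$$\log\mathbb E_{\mathbf Q}e^{U_{a,\rho}}\le J/B.\tag{7}$$

Let $\nu$ be the law with density proportional to $e^{U_{a,\rho}}$ with respect to $\mathbb P_{\mathbf Q}$. Under $\nu$, let $p_i$ be the conditional density of $Z_i$ given $Z_1,\dots,Z_{i-1}$, with respect to $Q_{j(i)}$. It is positive, and
$$\log\mathbb E_{\mathbf Q}e^{U_{a,\rho}}=\mathbb E_\nu U_{a,\rho}-\sum_i\mathbb E_\nu\log p_i(Z_i).\tag{8}$$
In the definition of $\ell_B$, use
$$w_i:=\min\Big\{\frac1{n_{j(i)}p_i(Z_i)},\,B\Big\}.$$
This gives
$$U_{a,\rho}\le-\sum_i\log(n_{j(i)}w_i)-\omega\sum_iw_i^2+\sup_{f\in\mathcal F}\sum_iw_ih_{j(i)}(Z_i)-\sum_ja_j-\sum_l\rho_l.\tag{9}$$

Write $\mathbb E_{i-1}$ for conditional expectation under $\nu$ given the past. For each fixed $f\in\mathcal F$, nonnegativity of the $h_j$ implies
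$$\sum_i\mathbb E_{i-1}[w_ih_{j(i)}(Z_i)]\le\sum_jQ_jh_j=\sum_ja_j+\langle f,z(\mathbf Q)\rangle.$$
Define the martingale sums
$$d_0:=\sum_ia_{j(i)}(w_i-\mathbb E_{i-1}w_i),$$
$$d=(d_1,\dots,d_J):=\sum_i\big(w_i\xi_{j(i)}(Z_i)-\mathbb E_{i-1}[w_i\xi_{j(i)}(Z_i)]\big).$$
The supremum in (9) is then at most
$$\sum_ja_j+d_0+\sum_l\frac{\rho_l}{\delta}\|z_l(\mathbf Q)+d_l\|.$$

Both martingale sums have mean zero, and $\mathbb E_\nu\|d\|^2\le4\sum_i\mathbb E_\nu w_i^2$. Since $\|z_l(\mathbf Q)\|\le\delta$,
$$\mathbb E_\nu\|z_l(\mathbf Q)+d_l\|\le\sqrt{\delta^2+\mathbb E_\nu\|d_l\|^2}\le\delta+\frac{\mathbb E_\nu\|d_l\|^2}{2\delta}.$$
The expected supremum is therefore at most $\sum_ja_j+\sum_l\rho_l+\omega\sum_i\mathbb E_\nu w_i^2$. Substituting in (9),
$$\mathbb E_\nu U_{a,\rho}\le\sum_i\mathbb E_\nu\log\max\Big\{p_i(Z_i),\frac1{n_{j(i)}B}\Big\}\le\sum_i\mathbb E_\nu\log p_i(Z_i)+\frac JB.$$
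The last step uses $\log\max\{1,x\}\le x$ and $\mathbb E_\nu[1/p_i(Z_i)]=1$. With (8), this proves (7).

Now take $\theta\in\mathcal D$ with $c(\theta)=m$, and round every $a_j$ and $\delta\|f_l\|$ up to an integer. Their sum increases by at most $2J$. By (4), there are at most $(12m^2/\delta)^J$ possible rounded pairs $(a,\rho)$. Thus $S^{(B)}\le2J+\max U_{a,\rho}$ over these pairs. Summing the exponential moments in (7) proves the second bound.

For the first bound, also add $\omega B$ to every rounded $a_j$. Since $\ell_B(h+\omega B)\ge\log h$, the same argument gives
$$\log\mathbb E_{\mathbf Q}e^S\le J/B+J\omega B+\zeta.$$
Choose $B=\omega^{-1/2}$. The first two terms sum to $2\sqrt2\,\gamma$. Also $\zeta\le J[4.5+4\log(\sqrt m/\delta)]\le4.5\gamma$. ∎

### C. Comparison with an Arbitrary Test

**Lemma 3.** *Let $r,x\ge0$, and let $\psi$ have level $\beta\le e^{-r-12\gamma-x}$. Then, for every tuple $\mathbf R$,*
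$$\mathbb E_{\mathbf R}[\psi\,1\{S\le r\}]\le e^{-\gamma-x}\,\mathbb E_{\mathbf R}[1-\psi].$$

*Proof.* We may assume that $\mathbb P_{\mathbf R}\{S\le r\}>0$. Set $\sigma:=\sqrt{5Jm/\delta}\le\sqrt5\,\gamma$ and $r':=r+2\sigma$. Let $\theta_1:=((1,\dots,1),0)$ and $\mathcal D_1:=\theta_1+\mathcal D$. On $\mathcal D_1$, every $h_j$ is bounded and at least one, which justifies the differentiations below. For $s\ge0$ and $\theta\in\mathcal D_1$, define
$$H(s,\theta):=sr'+\log\mathbb E_{\mathbf R}e^{-s\Lambda_\theta}.$$
We select $(s,\theta,\mathbf T)$ as follows.

*Case 1: $\inf H<0$.* Since $\Lambda_\theta\le S$, we have $H\ge2\sigma s+\log\mathbb P_{\mathbf R}\{S\le r\}$. So $s$ is bounded on $\{H<0\}$. On this set $\Lambda_\theta$ must take a positive value, while (4) gives $\Lambda_\theta\le m\log(4c(\theta)/\delta)+m-c(\theta)$. So $c(\theta)$ is bounded there too. By compactness and lower semicontinuity, $H$ has a minimizer $(s,\theta)$, and $s>0$. Let $T_j$ be the probability measure proportional to $h_j^{-s}R_j$. Differentiating in $s$ gives $\mathbb E_{\mathbf T}\Lambda_\theta=r'$.

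*Case 2: $H\ge0$ everywhere.* Differentiating at $s=0$ gives $\mathbb E_{\mathbf R}\Lambda_\theta\le r'$ on $\mathcal D_1$. Take $s=0$ and $\mathbf T=\mathbf R$, and let $\theta$ maximize this expectation over $\mathcal D_1$. A maximizer exists by the same compactness argument.

In both cases, optimality along $\theta+\varepsilon\theta'$, for $\theta'\in\mathcal D$, shows that $\theta$ is stationary for $\mathbf T$. Optimality along $\theta-\varepsilon(\theta-\theta_1)$ shows that
$$c(\theta)-J\le\sum_jn_jT_j\big((h_j-1)/h_j\big)\le m.$$
Writing $\Lambda=\Lambda_\theta$, Lemma 1(b) gives
$$\mathbb E_{\mathbf T}[\psi e^{-\Lambda}]\le\beta e^J.\tag{10}$$
We use $\log^2t\le4e^{-2}(t+1/t)$, together with $h_j\le8m/\delta$ and $T_j(n_j/h_j)\le1$, to obtain
$$\operatorname{Var}_{\mathbf T}\Lambda\le4e^{-2}(8Jm/\delta+m)\le\sigma^2.$$

The event $\mathcal E:=\{|\Lambda-\mathbb E_{\mathbf T}\Lambda|<2\sigma\}$ therefore has $\mathbf T$-probability at least $3/4$. By (10),
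$$\mathbb E_{\mathbf T}[\psi1_{\mathcal E}]\le\beta e^{J+r+4\sigma}\le1/4.$$
Hence $\mathbb E_{\mathbf T}[(1-\psi)1_{\mathcal E}]\ge1/2$.

The density $d\mathbb P_{\mathbf R}/d\mathbb P_{\mathbf T}$ equals $Ce^{s\Lambda}$ for a constant $C$. In both cases $e^{s\Lambda}\ge e^{sr}$ on $\mathcal E$, so
$$\mathbb E_{\mathbf R}[1-\psi]\ge Ce^{sr}/2.$$
On the other hand, $S\le r$ implies $\Lambda\le r$. By (10),
$$\mathbb E_{\mathbf R}[\psi1\{S\le r\}]\le Ce^{sr}\,\mathbb E_{\mathbf T}[\psi1\{\Lambda\le r\}]\le Ce^{sr}\beta e^{J+r}.$$
The ratio of these two bounds is $2\beta e^{J+r}\le e^{-\gamma-x}$. ∎

### D. Proof of Theorem 1

Apply the framework to $(Y_i^{\alpha n},X^n)$, so that $S=nG(\hat P_{i,n},\hat Q_n)$ and $\gamma=2\Gamma_n$. Under $\mathrm H_i$, Lemma 2 and Markov's inequality bound the probability of (2) at time $n$ by $e^{-L-2\Gamma_n}$. Since
$$\sum_ne^{-2\Gamma_n}\le\sum_{n\ge1}e^{-2\sqrt{n+1}}<\tfrac12,$$
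the probability that $i$ is ever removed is at most $e^{-L}/2$.

For (3), let $\psi$ be the conditional probability that $i\notin\mathcal L_n(\Psi)$ given $(Y_i^{\alpha n},X^n)$, with the other training sequences drawn from their true distributions. This test has level $e^{-L-21\gamma}$. Lemma 3, with $r=L+9\gamma$ and $x=0$, gives
$$\mathbb P\{i\in\mathcal L_n(\Phi^*)\}\le\mathbb P\{S\le r\}\le(1+e^{-\gamma})\,\mathbb E[1-\psi].\qquad∎$$

### E. Proof of Theorem 2

We hide a paired perturbation, of the kind used by Paninski [26], inside a rare part of the testing distribution. Put
$$\varepsilon:=\frac1{10}\min\Big\{1,\frac1{\delta\sqrt n}\Big\},\qquad b:=\Big\lceil\frac1{4\delta^2}\Big\rceil,\qquad p:=\Big\lceil\frac1{100\delta^2\varepsilon}\Big\rceil,$$
$$s:=\delta\sqrt{b+2p\varepsilon^2},\qquad\eta:=\frac{4p\delta^2\varepsilon^2}{s(1+s)}.$$
Then $p\delta^2\varepsilon\in[0.01,0.02]$, $s\in[0.5,0.53]$ and $\varepsilon/25\le\eta\le\varepsilon/9$.

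*The distributions.* For a large integer $t$, choose balls of radius $1/t$ whose centers are at least $t$ apart. Let $B$ consist of $b$ balls, and let $C$ consist of $p$ further pairs of balls. Let $P$ be uniform on $t$ other balls. Write $U_E$ for the uniform distribution on a collection $E$ of balls.

In this proof, $o(1)$ refers to $t\to\infty$ with $n$ and $\delta$ fixed. The embeddings of the individual balls in $B\cup C$ become orthonormal, and $\|P\kappa\|=o(1)$.

For a set $A$ containing one ball from each pair, define
$$Q_A:=(1-\eta)U_B+\eta U_A,\qquad\bar Q:=(1-\eta)U_B+\eta U_C.$$
We take $P_1=P$ and $Q=Q_A$. The other training distributions are fixed densities that do not depend on $A$.

Let $W\sim\mathrm{Bin}(n,\eta)$ count the testing samples in $C$, and put
$$R:=2n\log\frac2{1+s},\qquad L_0:=R+n\eta\log\varepsilon,\qquad L:=L_0+\frac{n\eta}5>0.$$
We have $\varepsilon\ge1/(10\sqrt n)$ and $n\eta\ge\sqrt n/250$. By Chebyshev's inequality, the event
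$$\mathcal E:=\{|W-n\eta|\log(1/\varepsilon)\le n\eta/20\}$$
has probability tending to one as $n\to\infty$, uniformly in $\delta$ and $A$.

*A test that knows $A$.* Form the function
$$\sum_{x\in B}k(x,\cdot)+\sqrt2\,\varepsilon\sum_{x\in A}k(x,\cdot),$$
where the sums run over centers. Divide it by its supremum, which is $1+o(1)$, to obtain $g:\mathcal X\to[0,1]$. Then $s':=\delta\|g\|=s+o(1)$. Define
$$\Pi:=\prod_{j=1}^n\frac{4\,(1-g(Y_{1,j}))\,g(X_j)}{(1+s')^2}.$$
Every pair $(P',Q')$ within MMD distance $\delta$ satisfies $P'(1-g)+Q'g\le1+s'$. By the arithmetic–geometric mean inequality, $\mathbb E\Pi\le1$ under $\mathrm H_1$.

Let $\Psi$ remove index $1$ when $\log\Pi\ge L_0+n\eta/4$, and never remove any other index. It is $(L+n\eta/20)$-reliable, and $n\eta/20\ge\min\{n,\sqrt n/\delta\}/5000$. Under $(P,Q_A)$, on $\mathcal E$,
$$\log\Pi=R+W\log(\sqrt2\,\varepsilon)+o(1)\ge L_0+0.29\,n\eta-o(1).$$
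For large $t$, therefore, $\Psi$ removes index $1$ whenever $\mathcal E$ occurs.

*A test that does not know $A$.* Define
$$P':=\frac{1+s}2P+\frac{1-s}2U_B,\qquad Q':=\frac{1+s}2\Big((1-\eta)U_B+\frac\eta\varepsilon U_C\Big)+qP,$$
where $q$ makes the total mass one. The first term of $Q'$ has mass at most $0.765+0.08$, so $q>0$.

The signed measure $Q'-P'$ gives mass $\delta^2/s$ to each ball of $B$ and $\delta^2\varepsilon/s$ to each ball of $C$. Hence $\mathrm{MMD}(P',Q')=\delta+o(1)$. Mixing both with $P$, with weight $o(1)$, gives a pair satisfying $\mathrm H_1$. For large $t$, the likelihood ratio of the samples under $(P,\bar Q)$ with respect to this pair is at most $2e^{R+W\log\varepsilon}$.

Draw $A$ uniformly at random. Let $\Upsilon$ be the density of the mixture $\mathbb E_AQ_A^n$ with respect to $\bar Q^n$. With independent uniform signs $\chi_j$,
$$\mathbb E_{\bar Q}\Upsilon^2=\mathbb E\Big(1+\frac\eta p\sum_{j=1}^p\chi_j\Big)^n\le e^{n^2\eta^2/(2p)}\le e^{0.06n\eta}.$$
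Under the mixture, $\Upsilon>e^{0.1n\eta}$ thus has probability at most $e^{-0.04n\eta}$.

Changing measure to the pair satisfying $\mathrm H_1$, the mixture probability that an $L$-reliable test removes index $1$ is at most
$$\mathbb P(\mathcal E^c)+e^{-0.04n\eta}+2e^{L_0+0.15n\eta-L}.$$
This tends to zero as $n\to\infty$, uniformly in $\delta$. Some $A$ satisfies the same bound. ∎

### F. Proof of Theorem 3

As in Appendix D, we average over the other training sequences. For a pair $\mathbf T$, let $(u,v)$ attain (1), and put
$$\Lambda_n:=\sum_{j\le\alpha n}\log u(Y_{i,j})+\sum_{j\le n}\log v(X_j).$$
By (4) and Lemma 1, $u$ and $v$ are bounded, and $T_1(1/u),T_2(1/v)\le1$. The summands therefore have finite variance under $\mathbf T$. Lemma 1(b) shows that every $L$-reliable test satisfies
$$\mathbb P_{\mathbf T}\{i\in\mathcal L_n\}\ge\mathbb P_{\mathbf T}\{\Lambda_n\le L-\log n\}-1/n.\tag{11}$$

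*Part 1.* If $G(\mathbf T)<\lambda$, the right side of (11) tends to one. Data processing then bounds the exponent under $(P_i,Q)$ by $\alpha D(T_1\|P_i)+D(T_2\|Q)$. Optimizing over $\mathbf T$ gives the converse.

For achievability, we use Csiszár's conditioning argument [27]. Suppose $\{S\le r\}$ has positive probability. Let $T_1,T_2$ be the average marginals of the two sequences conditional on this event. For every $\theta$, we have $\mathbb E_{\mathbf T}\Lambda_\theta=\mathbb E[\Lambda_\theta\mid S\le r]\le r$. Hence $nG(\mathbf T)\le r$. Superadditivity and convexity of relative entropy give
$$-\log\mathbb P\{S\le r\}\ge\alpha nD(T_1\|P_i)+nD(T_2\|Q)\ge nF_i(r/n).$$
Take $r=n\lambda+18\Gamma_n$.

*Part 2.* From now on, take $\mathbf T=(P_i,Q)$. The converse follows from (11) and the central limit theorem.

Let $\Phi^{**}$ remove $i$ when $\Phi^*$ does. Let it also remove $i$ at time $n\in\mathcal T$ if, for some integer $A\ge1$,
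$$S^{(A/\sqrt\omega)}>L+\frac{2\sqrt\omega}{A}+\zeta+\log\big(2A(A+1)n(n+1)\big).$$
By Lemma 2, the additional removals have total probability at most $e^{-L}/2$ under $\mathrm H_i$. With Appendix D, this proves reliability.

Fix $A$ and put $B=A/\sqrt\omega$. For $h>0$,
$$\log h-\ell_B(h)=\max_{0<w\le B}\{\omega w^2-(wh-1-\log(wh))\}.$$
This is always at most $A^2$. Suppose that $h\ge4A\sqrt\omega$. Values of $w$ with $wh\ge3$ contribute at most zero, because $y-1-\log y\ge y/4$ for $y\ge3$. The other values contribute at most $9\omega/h^2$. In all cases,
$$\log h-\ell_B(h)\le16A^4\min\{1,\omega/h^2\}.$$

Apply this with $h_1=\alpha nu$ and $h_2=nv$, noting that $\omega=O(n)$. The function $\sqrt n\min\{1,1/(nv^2)\}$ is at most $1/v$ and tends to zero $Q$-almost surely. The same holds for $u$ under $P_i$. By dominated convergence and Markov's inequality,
$$S^{(B)}\ge\Lambda_n-o_{\mathbb P}(\sqrt n).$$
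The central limit theorem now bounds the limit superior of the survival probability by $\mathsf N(b+C/A)$, where $C$ does not depend on $A$. Let $A\to\infty$.

*Part 3.* Fix a small $\varepsilon>0$. Apply (11) at the last time $n\le(1-\varepsilon)L/G_i$. Index $i$ survives to that time with probability tending to one, which proves the converse.

For achievability, the pair $((1-\varepsilon)u+\varepsilon,\,(1-\varepsilon)v+\varepsilon)$ is feasible in (1). Thus $S$ is at least a sum of independent, uniformly bounded terms with total mean at least $(1-\varepsilon)nG_i$. For large $L$ and all $n\ge L/((1-3\varepsilon)G_i)$, the threshold in (2) is at most $(1-2\varepsilon)nG_i$. Hoeffding's inequality bounds the survival probability at these times by $e^{-cn}$, with $c>0$ independent of $L$ and $n$. Sum over $n$ and let $\varepsilon\to0$. ∎

### G. Proof of Theorem 4

We combine Lemma 3 with Maurey's sampling argument [28] and the counting used in sample compression [29]. For a sample $x\in\mathcal X^m$, concavity of the logarithm gives
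$$S_{\mathbf P}(x)=\inf\Big\{-\sum_i\log(n_{j(i)}w_i)\Big\}.\tag{12}$$
The infimum is over positive weights such that, for some $\mathbf Q\in\mathcal C_{\mathbf P}$,
$$\nu_j:=\sum_{i:j(i)=j}w_i\mathsf e_{x_i}\le Q_j\quad\text{for all }j.$$

Suppose the weights are feasible only at radius $\delta+\varepsilon$. Mixing with $\mathbf P$ restores feasibility at radius $\delta$ and multiplies the weights by $\delta/(\delta+\varepsilon)$. This costs at most $m\varepsilon/\delta$ in (12). In particular, $S_{\mathbf P}$ is Lipschitz in the embeddings of $\mathbf P$, so $\phi^*$ is measurable by separability. Its reliability follows from Lemma 2.

Put
$$W:=\frac{4m^2}\delta,\qquad q:=\Big\lceil\Big(\frac m{\delta\log W}\Big)^{2/3}\Big\rceil,\qquad b:=\log2+Jq\log W,\qquad g:=\frac{4m}{\delta\sqrt q}.$$
With $\Xi:=(m/\delta)^{2/3}\log^{1/3}W$, we have $g\le4\Xi$, $b\le3J\Xi$ and $\gamma\le J\Xi$. Therefore
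$$\Delta\ge21\gamma+g+4b.\tag{13}$$

*Step 1: grouping the thresholds.* The mixture $(1-\delta/2)P_j+(\delta/2)T$ belongs to $\mathcal S_\delta(P_j)$ for every $T$. So $S_{\mathbf P}<r_{\max}:=\lfloor m\log(2/\delta)\rfloor+1$ always, and $r_{\max}\le e^b$. For $r\in[r_{\max}]$, define
$$\mathcal A_r:=\big\{\mathbf P\in\mathcal A:\min\{\lceil L(\mathbf P)+8\gamma\rceil,r_{\max}\}=r\big\}.$$
If $\phi^*$ accepts $x$, then $S_{\mathbf P}(x)<r$ for some $r$ and some $\mathbf P\in\mathcal A_r$. For every $\mathbf P\in\mathcal A_r$, the test $\psi$ has level $\beta_r:=e^{-r+9\gamma-\Delta}$ on $\mathcal C_{\mathbf P}$.

*Step 2: selecting a nominal tuple from a subsample.* Say that a measure $\nu$ *fits $P$ within $\rho$* if $\nu\le Q$ for some probability measure $Q$ with $\mathrm{MMD}(P,Q)<\rho$.

Suppose $S_{\mathbf P}(x)<r$ with $\mathbf P\in\mathcal A_r$. Choose measures $\nu_j\le Q_j$ in (12) with value below $r$. Let
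$$q_j:=\lceil q|\nu_j|\rceil,\qquad\bar\nu_j:=\frac{q_j}q\,\frac{\nu_j}{|\nu_j|}\ge\nu_j.$$
Draw $q_j$ points independently from $\nu_j/|\nu_j|$ and give each mass $1/q$. The resulting measure $\tilde\nu_j$ satisfies $\mathbb E\|(\tilde\nu_j-\bar\nu_j)\kappa\|^2\le1/q$. Fix an outcome for which this norm is at most $q^{-1/2}$.

Complete $\bar\nu_j$ to a probability measure by adding a multiple of $Q_j-\nu_j$. The result is within MMD distance less than $2/q$ of $Q_j$. Hence $\tilde\nu_j$ fits $P_j$ within $\delta+3/\sqrt q$.

Fix in advance a countable MMD-dense subset of $\mathcal A_r$. Let $\mathbf P'$ be its first element such that each $\tilde\nu_j$ fits $P'_j$ within $\delta+3/\sqrt q$. One exists because the inequalities are strict. Since $\bar\nu_j$ and $\tilde\nu_j$ have equal mass, $\bar\nu_j$ fits $P_j'$ within $\delta+4/\sqrt q$, and so does $\nu_j$. By the mixing bound after (12),
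$$S_{\mathbf P'}(x)\le r+g.\tag{14}$$

Call the lists of sampled indices the *pattern*, and let $I$ be the set of indices it contains. Then $|I|\le Jq$, and there are at most $(m+1)^{Jq}\le e^b$ patterns. For a fixed $r$ and pattern, $\mathbf P'$ depends only on $x_I$. This dependence is measurable, since fitting is an open condition on the embeddings.

*Step 3: conditioning on the subsample.* Fix $r$, a pattern, and values $x_I$ for which $\mathbf P'$ is defined. Let $\psi'(Z):=\psi(x_I,Z_{I^c})$. For any points $(y_i)_{i\in I}$ and any $\mathbf Q\in\mathcal C_{\mathbf P'}$, define
$$Q_j^+:=\Big(1-\frac1{2m}\Big)Q_j+\frac1{2m}\Big[\Big(1-\frac\delta2\Big)P_j'+\frac\delta{2|I|}\sum_{i\in I}\mathsf e_{y_i}\Big].$$
Then $\mathbf Q^+\in\mathcal C_{\mathbf P'}$, and
$$Q^+_j\ge\Big(1-\frac1{2m}\Big)Q_j+\frac1W\sum_{i\in I}\mathsf e_{y_i}.$$
We use this inequality twice, together with $(1-\frac1{2m})^m\ge\frac12$:

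- Taking $y_I=x_I$ gives $\mathbb E_{\mathbf Q^+}\psi\ge e^{-b}\,\mathbb E_{\mathbf Q}\psi'$. Thus $\psi'$ has level $\beta_re^b$ on $\mathcal C_{\mathbf P'}$.
- Taking $y_I=Z_I$ in (12), and noting that feasible weights are at most one, gives $S_{\mathbf P'}(Z)\le S_{\mathbf P'}(x_I,Z_{I^c})+b$.

By (13), we have $\beta_re^b\le e^{-(r+g+b)-12\gamma-2b}$. Lemma 3, applied to $\psi'$ with threshold $r+g+b$, therefore yields
$$\mathbb E_{\mathbf R}\big[\psi'\,1\{S_{\mathbf P'}(x_I,Z_{I^c})\le r+g\}\big]\le e^{-\gamma-2b}\,\mathbb E_{\mathbf R}[1-\psi'].$$

Integrate over $x_I$ under $\mathbf R$, and sum over the at most $e^{2b}$ choices of $r$ and pattern. By (14), these events cover the acceptance region of $\phi^*$. Hence
$$\mathbb E_{\mathbf R}[\psi(1-\phi^*)]\le e^{-\gamma}\,\mathbb E_{\mathbf R}[1-\psi].$$
Adding $\mathbb E_{\mathbf R}[(1-\psi)(1-\phi^*)]\le\mathbb E_{\mathbf R}[1-\psi]$ completes the proof. ∎
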